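\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Replacing Fine-Tuning by In-Context Learning Requires Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Long context windows make it possible to put a whole training set in the prompt, and it has been argued that in-context learning (ICL) then converges to supervised fine-tuning (SFT). We prove that the depth of the model limits this convergence. For every fixed depth there are linear classification tasks that a constant number of gradient steps solve, but on which every softmax transformer of that depth stays near chance once the prompt is polynomially long. The bound is unconditional. It covers all transformers with polynomial Lipschitz constants and queries and keys of logarithmic squared norm, whatever their width, and it survives soft prompts, polynomially long chains of thought and any fixed number of re-readings of the data. We then determine how much depth is needed. For linear classification with dimension $n$, margin $1/n$ and error $\mathcal O(1/n)$, at quasi-polynomial scale, the answer is $(\log n)^{\Theta(1)}$. For nonlinear fine-tuning with $T$ gradient steps, there are tasks on which $T$ layers suffice and $T-1$ layers stay near chance. The proofs show that a layer reading a long prompt performs one round of statistical queries, and they give a lower bound for learning large-margin halfspaces in any fixed number of such rounds.
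\end{abstract}

\section{Introduction}
\label{sec:intro}

A pretrained transformer \cite{vaswani} can be adapted to a dataset in two ways. Supervised fine-tuning (SFT) changes its weights by gradient descent. In-context learning (ICL) leaves the weights alone and places the examples in the prompt \cite{brown}. The second is easier to deploy, and context windows now hold entire training sets. When can it replace the first?

Sharma \cite{sharma} argues that it always can. Starting from the Turing completeness of transformers, that paper asserts that a base model prompted with $N$ examples approaches its fine-tuned version at rate $\mathcal O(1/\sqrt N)$. Its bounds for linear classification carry an additional ICL error, which is assumed to be small. Constructions in which a layer performs a gradient step \cite{vonoswald,bai} give some support to this view, but their depth grows with the number of steps. The depth of a base model is fixed, so the claim needs width, data or reasoning at inference time to make up for it.

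We prove that on long prompts they do not. Fine-tuning can ask the data a new question after every step. A transformer whose attention is spread over many examples can ask many questions at once, but only once per layer. Tokens generated afterwards add nothing, because they consult the same cached keys and values. We construct linear classification tasks in which each useful question can be found only after the previous one has been answered. On these tasks the ICL error stays close to $1/2$ as $N\to\infty$. Table~\ref{tab:results} summarizes the results.

\begin{table}[ht]
\centering
\caption{Depth needed to match SFT on long prompts. The scale bounds the Lipschitz constants of the model and the sharpness of its attention (Definition~\ref{def:transformer}).}
\label{tab:results}
\smallskip
\small
\begin{tabular}{llll}
\toprule
\textbf{Fine-tuned model} & \textbf{Scale} & \textbf{Insufficient depth} & \textbf{Sufficient depth}\\
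\midrule
Linear, any constant advantage & polynomial & every constant & ---\\
Linear, margin $1/n$, error $4/n$ & quasi-polynomial & $o(\log n/\log\log n)$ & $\mathcal O(\log^9 n)$\\
Nonlinear, $T$ gradient steps & polynomial & $T-1$ & $T$\\
\bottomrule
\end{tabular}
\end{table}

The paper contributes:
\begin{enumerate}
\item An unconditional separation between SFT and ICL for linear classification, at every fixed depth and with chain of thought (Section~\ref{sec:theorem}).
\item A method for depth lower bounds in which the width of the model does not appear (Sections~\ref{sec:averaging} and~\ref{sec:chains}).
\item Polylogarithmic upper and lower bounds on the depth needed for linear classification (Section~\ref{sec:lineardepth}).
\item A nonlinear task that needs exactly one layer per gradient step (Section~\ref{sec:nonlinear}).
\end{enumerate}

\section{Related Work}
\label{sec:related}

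\subsection{Computational Power of Transformers}
Transformers are Turing complete \cite{perez}, and one fixed transformer can be programmed through its prompt \cite{qiu}. These constructions attend to individual tokens. Lower bounds for several layers are scarce. Sanford, Hsu and Telgarsky \cite{sanford} obtain them from a conjecture on massively parallel computation. Chen, Peng and Wu \cite{chen} prove an unconditional bound for decoders whose width is a small power of the context length. Hahn \cite{hahn} shows that bounded attention makes a model insensitive to any single token. We work in Hahn's regime, but insensitivity alone does not separate depths here: our tasks depend on no single example, and deeper models in the same regime solve them.

\subsection{In-Context Learning}
Transformers can run gradient descent on their context \cite{vonoswald,bai}, including on a smaller transformer \cite{panigrahi}. With unrestricted depth they approximate continuous functions of the distribution of the context \cite{furuya}. The closest lower bounds we know are those of Gatmiry et al.\ \cite{gatmiry}, who show that linear attention needs depth growing with the condition number for in-context regression. Our bounds allow softmax attention, arbitrary Lipschitz feed-forward maps and generated reasoning.

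\subsection{Fine-Tuning and Statistical Queries}
Gradient descent is closely related to the statistical query model \cite{kearns,abbe}. Kasiviswanathan et al.\ \cite{klnrs} separate two rounds of queries from one using masked parities, and our nonlinear task iterates their idea. Following Daniely and Feldman \cite{daniely}, Dagan and Feldman \cite{dagan} prove that one round cannot efficiently learn large-margin halfspaces. We give a superpolynomial bound for every fixed number of rounds, which to our knowledge is new. The construction uses an alternating decision list, as in \cite{beigel}, and a polynomial feature map, as in \cite{dk}.

Our upper bound combines Newman's approximation of the sign function \cite{newman}, used for learning with a margin in \cite{ks}, with spectral filters from robust statistics \cite{dhl,jlt}. The parallel learner of Long and Servedio \cite{long} has polynomial size and takes about $1/\gamma$ rounds for margin $\gamma$. Ours has quasi-polynomial size and takes polylogarithmically many.

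\subsection{Inference-Time Alternatives to Fine-Tuning}
Soft prompts make even random transformers universal approximators \cite{hsulai}, and autoregressive decoding can be computationally universal without training \cite{lewandowski}. Limits of prompting appear in \cite{petrov,meyer,yu}. These works ask which behaviors some prompt can specify. We ask what a model can extract from raw examples. ICL and SFT have also been compared in a linear statistical model \cite{zhang} and empirically on formal languages \cite{ghosh}.

\section{Preliminaries}
\label{sec:prelim}

An example is a pair $z=(x,y)$ with $y\in\{\pm1\}$. All distributions of examples are finitely supported. We write $\mu\phi$ for the mean of $\phi$ under $\mu$, and $|\cdot|$ for a Euclidean or Hilbert norm. The \emph{error} of a model is the probability that the label it samples for a fresh example is wrong.

\begin{definition}[Transformer Model]
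\label{def:transformer}
The input consists of a prefix, examples $z_1,\dots,z_N$ and a suffix. Position $t$ holds a state $h_t$ in a Euclidean space. Prefix and suffix tokens are arbitrary vectors. Each example occupies one position, whose initial state is an arbitrary function of the example and the position.

Position $t$ attends to a set $V_t$. Under the \emph{causal} mask, $V_t=\{s:s\le t\}$. Under the \emph{bidirectional} mask, the prefix and example positions all attend to one another, and suffix positions remain causal. Either mask is allowed. In each of $L$ layers, each head $i\in\{1,\dots,H\}$ computes
\[
o_t^i=\frac{\sum_{s\in V_t}e^{\ip{q_t^i(h_t)}{k_s^i(h_s)}}\,v_s^i(h_s)}{\sum_{s\in V_t}e^{\ip{q_t^i(h_t)}{k_s^i(h_s)}}},
\]
and the state becomes $F_t(h_t,o_t^1,\dots,o_t^H)$. All maps may depend on the layer and the position. The next token is sampled from the softmax of logits computed from the last state of the suffix.

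The model has \emph{scale} $\Lambda\ge5$ if the following hold.
\begin{itemize}
\item The maps $q,k,v$ are $\Lambda$-Lipschitz, with $|q|^2,|k|^2\le\log\Lambda$ and $|v|\le1$.
\item $|F_t(h,o)-F_t(\tilde h,\tilde o)|\le\Lambda\big(|h-\tilde h|+\frac1H\sum_i|o^i-\tilde o^i|\big)$.
\item Each output logit is a $\Lambda$-Lipschitz function of the last state.
\end{itemize}
\end{definition}

A standard pre-normalized transformer with full attention, rotary positions and fixed weights has a finite scale that does not depend on $N$. The scale is polynomial in the width, the weight norms, the inverse of the normalization stabilizer and $e^B$, where $B$ bounds the product of the query and key norms in each head.

\begin{definition}[Supervised Fine-Tuning]
\label{def:sft}
SFT runs full-batch gradient descent on a designated set of weights, using the average cross-entropy loss on $D=(z_1,\dots,z_N)$.
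\end{definition}

\begin{definition}[Inference Technique]
\label{def:technique}
A \emph{$(P,L,\Lambda,M)$-technique} is a randomized controller that receives a query $x$, makes $P$ passes and outputs a label. In each pass it chooses a transformer of depth at most $L$ and scale $\Lambda$, together with a prefix. It then submits up to $M$ suffixes. For each suffix it receives one token, sampled from the transformer run on the prefix, $D$ and that suffix. Every choice may depend on $x$ and on all tokens received so far.
\end{definition}

The prompt $[z_1,\dots,z_N,x]$ proposed in \cite{sharma} is the case $P=M=1$. Chain of thought, self-consistency and tree search after a fixed prompt have $P=1$.

\begin{assumption}[Unbounded Computational Resources]
\label{assump:compute}
There is no limit on the width, the context length or the computation performed by the controller.
\end{assumption}

\begin{assumption}[Access to the Fine-Tuning Dataset]
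\label{assump:data}
The examples in $D$ and the test example are drawn independently from the task distribution. All of $D$ is in the context in every pass, and the controller has no other access to it.
\end{assumption}

\section{Main Theorem}
\label{sec:theorem}

\begin{theorem}
\label{thm:main}
Fix positive integers $P,L,c$ and $\eta\in(0,1/4)$. There is a constant $T$ such that, for infinitely many $d$, there is a finite family of linearly separable distributions on $\{\pm1\}^d\times\{\pm1\}$ with the following properties for every $N\ge d^{20cL}$.
\begin{enumerate}
\item[(i)] On every member of the family, $T$ steps of SFT on a linear logistic classifier, started at zero with a constant step size, give expected error at most $\eta$.
\item[(ii)] Under Assumptions~\ref{assump:compute} and~\ref{assump:data}, every $(P,L,d^c,d^c)$-technique has expected error at least $\frac12-\eta$ on a uniformly random member of the family.
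\end{enumerate}
In particular, for every such technique,
\begin{equation}
\E\,\mathrm{TV}\big(\mathbb P_{\mathrm{technique}}(\cdot\mid x,D),\ \mathbb P_{\mathrm{fine}}(\cdot\mid x)\big)\ \ge\ \tfrac12-2\eta .
\label{eq:tv}
\end{equation}
\end{theorem}

Part (i) describes fine-tuning the output layer of a base model that passes $x$ to that layer. Part (ii) holds for all weights, including weights optimized for this very family. The right side of \eqref{eq:tv} does not decrease with $N$, so the convergence asserted in \cite{sharma} for the whole-dataset prompt fails.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

We first show that a layer depends on the context only through averages in a Hilbert space. We then show that, on a task built from a chain of secrets, each layer uncovers at most one secret. Finally we build a linear classification task of this kind. Before assembling these steps, we use them to find the minimal depth for linear and for nonlinear fine-tuning.

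\subsection{Attention as Averaging}
\label{sec:averaging}

We use the familiar kernel form of softmax attention \cite{performer}.

\begin{lemma}
\label{lemma:summary}
Consider one layer of a transformer of scale $\Lambda$. There are $\Lambda^3$-Lipschitz maps $\psi_s^i$ from states to a Hilbert space, with $|\psi_s^i|\le\Lambda$, such that the new state at position $t$ is a function $U_t(h_t,S_t)$ of the old state and the \emph{summaries}
\[
S_t^i=\frac1{|V_t|}\sum_{s\in V_t}\psi_s^i(h_s).
\]
The function $U_t$ is defined whenever each $S^i$ is a convex combination of values of the maps $\psi^i_s$, and it satisfies
\begin{equation}
|U_t(h,S)-U_t(\tilde h,\tilde S)|\le\Lambda^6|h-\tilde h|+\frac{\Lambda^3}{H}\sum_i|S^i-\tilde S^i|.
\label{eq:update}
\end{equation}
\end{lemma}

\begin{proof}
Let $\Phi(k)=(k^{\otimes r}/\sqrt{r!})_{r\ge0}$, so that $\ip{\Phi(q)}{\Phi(k)}=e^{\ip qk}$. On the ball $|k|^2\le\log\Lambda$ we have $|\Phi|\le\sqrt\Lambda$. The derivative of $\Phi$ in a unit direction $u$ has squared norm $e^{|k|^2}(1+\ip ku^2)\le\Lambda^2$, so $\Phi$ is $\Lambda$-Lipschitz there.

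Put $\psi(h)=\Phi(k(h))\otimes(1,v(h))$. Its norm is at most $\sqrt{2\Lambda}\le\Lambda$, and its Lipschitz constant is at most $\sqrt2\Lambda^2+\Lambda^{3/2}\le\Lambda^3$.

Contracting a summary $S$ with $\Phi(q(h))$ gives a pair $(\alpha,\beta)$, and the output of the head is $\beta/\alpha$. For every admissible $S$ we have $\alpha\ge1/\Lambda$ and $|\beta|\le\alpha$. Hence
\[
\Big|\frac\beta\alpha-\frac{\tilde\beta}{\tilde\alpha}\Big|
\le\Lambda\big(|\beta-\tilde\beta|+|\alpha-\tilde\alpha|\big)
\le\sqrt2\Lambda\big(\Lambda^3|h-\tilde h|+\sqrt\Lambda\,|S-\tilde S|\big).
\]
The Lipschitz bound on $F_t$ and $\Lambda\ge5$ now give \eqref{eq:update}.
\end{proof}

\subsection{One Secret per Layer}
\label{sec:chains}

\begin{definition}[Chain of Secrets]
\label{def:chain}
A \emph{$(\delta,K)$-chain} of length $R$ consists of independent random secrets $a=(a_1,\dots,a_R)$, task distributions $\mu_a$, a fixed distribution $\nu$ with $\mu_a\le K\nu$, and \emph{surrogate} distributions $\mu^{(1)},\dots,\mu^{(R)}$. The surrogate $\mu^{(j)}$ is determined by $a_1,\dots,a_j$. For every $j$, every value of $a_1,\dots,a_{j-1}$ and every real function $\phi$, we require
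\begin{equation}
\E_{a_j,\dots,a_R}\big|\mu_a\phi-\mu^{(j)}\phi\big|^2\le\delta^2\,\nu|\phi|^2 .
\label{eq:hiding}
\end{equation}
We write $\err_j$ for the least error, averaged over $a$, of a predictor that is given only $x$ and $a_1,\dots,a_j$.
\end{definition}

Condition \eqref{eq:hiding} says that a statistic chosen without knowing $a_j$ may reveal $a_j$, but reveals almost nothing beyond it. Summing over an orthonormal basis shows that it also holds for Hilbert-valued $\phi$. This is why width plays no role below.

\begin{lemma}
\label{lemma:pass}
Take a $(\delta,K)$-chain and an index $j_0\le R-L$. Fix $a_1,\dots,a_{j_0}$, a prefix, and a transformer of depth at most $L$ and scale $\Lambda$. There is a \emph{reference model}, mapping suffixes to logits, that is determined by $a_1,\dots,a_{j_0+L}$, does not depend on $D$, and has the following property. If $\beta$ is the supremum, over all suffixes and output tokens, of the absolute difference between the true logit and the reference logit, then
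\[
\E\beta\le\Lambda^{8L}\big(\delta+N^{-1/2}\big).
\]
The expectation is over the remaining secrets and $D$.
\end{lemma}

\begin{proof}
\emph{Prefix and examples.} We define reference states $\tilde h_t^l$ by induction on the layer $l$, starting from the true initial states. The state $\tilde h_t^l$ will be determined by $a_1,\dots,a_{j_0+l}$ and by the example at position $t$, if there is one.

In layer $l$, put $j=j_0+l$ and fix a head. Regard $\phi_s=\psi_s(\tilde h_s^{l-1})$ as a function of the example at position $s$. It is constant at prefix positions, and it is determined by $a_1,\dots,a_{j-1}$. Set
\[
\tilde S_t=\frac1{|V_t|}\sum_{s\in V_t}\mu^{(j)}\phi_s,
\qquad \tilde h_t^l=U_t(\tilde h_t^{l-1},\tilde S_t).
\]

Let $n_t$ be the number of examples in $V_t$. Put $\varepsilon_t=\delta+n_t^{-1/2}$ if $n_t\ge1$, and $\varepsilon_t=0$ otherwise. Since $\sum_{i\le n}i^{-1/2}\le2\sqrt n$, the average of $\varepsilon_s$ over $V_t$ is at most $2\varepsilon_t$ under either mask. We claim that
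\[
\E|h_t^l-\tilde h_t^l|\le\Lambda^{7l}\varepsilon_t .
\]
This is clear when $l=0$ or $n_t=0$. Otherwise write $S_t-\tilde S_t$ as the average over $s\in V_t$ of
\[
\big[\psi_s(h_s^{l-1})-\psi_s(\tilde h_s^{l-1})\big]
+\big[\psi_s(\tilde h_s^{l-1})-\mu_a\phi_s\big]
+\big[\mu_a\phi_s-\mu^{(j)}\phi_s\big].
\]
By induction, the first average has expected norm at most $2\Lambda^3\Lambda^{7(l-1)}\varepsilon_t$. Given $a$, the second brackets are independent and centered, have second moment at most $\Lambda^2$, and vanish at prefix positions. Their average therefore has expected norm at most $\Lambda n_t^{-1/2}$. By \eqref{eq:hiding}, the third average has expected norm at most $\Lambda\delta$. Thus
\begin{equation}
\E|S_t-\tilde S_t|\le3\Lambda^{7l-4}\varepsilon_t .
\label{eq:summaryerror}
\end{equation}
By \eqref{eq:update}, $\E|h_t^l-\tilde h_t^l|\le4\Lambda^{7l-1}\varepsilon_t$, which proves the claim.

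\emph{Suffixes.} The summary at a suffix position is a convex combination of the summary at the last example and the values of $\psi$ at suffix positions. The reference model uses the same combination, with $\tilde S$ in place of the summary at the last example.

Let $E_l$ be the error of that summary in layer $l$, averaged over heads. Let $r_l$ be the supremum of the state error after layer $l$, over all suffixes and all their positions. Then $r_0=0$, and \eqref{eq:update} gives
\[
r_l\le2\Lambda^6r_{l-1}+\Lambda^3E_l .
\]
By \eqref{eq:summaryerror} and $\Lambda\ge5$, induction gives $\E r_l\le\Lambda^{7l}(\delta+N^{-1/2})$. The output map contributes one more factor $\Lambda$.
\end{proof}

\begin{proposition}
\label{prop:lower}
On a $(\delta,K)$-chain of length at least $PL$, every $(P,L,\Lambda,M)$-technique has expected error at least
\[
\err_{PL}-KP\sqrt M\,\Lambda^{8L}\big(\delta+N^{-1/2}\big).
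\]
\end{proposition}

\begin{proof}
Fix the controller's own randomness. In the \emph{reference experiment}, pass $p$ is answered by the reference model of Lemma~\ref{lemma:pass} with $j_0=(p-1)L$. The transcript of the first $p$ passes is then generated from $x$ and $a_1,\dots,a_{pL}$ alone. So the error in this experiment is at least $\err_{PL}$.

If two logit vectors differ by at most $\beta$ in every coordinate, Hoeffding's lemma bounds the KL divergence between their softmaxes by $\beta^2/2$. By the chain rule and Pinsker's inequality, a true pass and a reference pass that start from the same history differ by at most $\beta\sqrt M/2$ in total variation. Couple the two experiments pass by pass. For fixed $(a,D,x)$, their transcripts differ in total variation by at most
\[
\frac{\sqrt M}2\sum_{p=1}^P\E[\beta_p\mid a,D,x],
\]
where $\beta_p$ is the logit difference in pass $p$ when the earlier passes follow the reference experiment.

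This bound is nonnegative and $\mu_a\le K\nu$. At the cost of a factor $K$, we may therefore average it with $x$ drawn from $\nu$, independently of $(a,D)$. Now condition on $x$, on $a_1,\dots,a_{(p-1)L}$ and on the reference transcript before pass $p$. The transformer and the prefix of pass $p$ are then fixed. The remaining secrets still have their prior law, and $D$ is still a sample from $\mu_a$. Lemma~\ref{lemma:pass} bounds $\E\beta_p$, which finishes the proof.
\end{proof}

\subsection{Construction of the Classification Task}
\label{sec:task}

Fix integers $R\ge2$ and $0\le4r\le m\le\ell$, with $m$ a positive multiple of $4$. The raw input consists of $R$ blocks $\xi_1,\dots,\xi_R\in\{\pm1\}^\ell$. The secret $a_j$ is a uniformly random $m$-element subset of $\{1,\dots,\ell\}$. Put
\[
s_j=\sum_{i\in a_j}\xi_{j,i},\qquad
\chi_j=\prod_{i\in a_j}\xi_{j,i},\qquad
g_j=\prod_{i=-r}^r(s_j-4i)^2 .
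\]
The polynomial $g_j$ has degree $\Delta=4r+2$ and takes integer values in $[0,(2m)^\Delta]$. Call block $j$ \emph{active} if $g_j>0$. Since $\chi_j=1$ exactly when $4$ divides $s_j$, a block is inactive exactly when $\chi_j=1$ and $|s_j|\le4r$.

Let $\tau_j=-1$ if block $j$ is active and $\tau_j=1$ otherwise. We add a fictitious block $R+1$ with $g_{R+1}=1$, which is always active. Let $\kappa$ be the probability that a uniform block is inactive given that $\chi_j=1$.

To sample from $\mu_a$, draw $y$ uniformly. Call block $j$ \emph{friendly} if $(-1)^j=y$, and \emph{hostile} otherwise. Then proceed as follows.
\begin{enumerate}
\item Draw each hostile block uniformly subject to $\chi_j=1$. If block $1$ is hostile, also require it to be inactive.
\item Draw each friendly block uniformly subject to $\chi_j=\tau_{j+1}$.
\end{enumerate}
So whenever a hostile block is active, the friendly block before it is active too. The input $x\in\{\pm1\}^d$ lists the constant $1$ and all multilinear monomials of degree $1,\dots,\Delta$ within each block. Thus $d\le R(\ell+1)^\Delta$, and $x$ determines the blocks.

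The purpose of the construction is that the activity of block $j+1$ shows only through the parity $\chi_j$, which cannot be measured without knowing $a_j$.

\begin{lemma}
\label{lemma:task}
Let $W=(2m)^\Delta+1$, $K=2^R/\kappa$ and $\theta=\binom\ell m^{-1/2}$.
\begin{enumerate}
\item[(a)] For every $a$ there is $w^*$ with $|w^*|\le W^{R+1}$ and $y\ip{w^*}x\ge1$ on the support of $\mu_a$. Moreover $\E_{\mu_a}xx^\top\preceq KI$.
\item[(b)] The task is an $(RK\theta,K)$-chain.
\item[(c)] $\err_{R-1}\ge\kappa^R/2-\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu$ be the uniform law of $(\xi_1,\dots,\xi_R,y)$. For fixed $y$, the density of $\mu_a$ with respect to $\nu$ has one factor per block:
\[
\frac{1+\tau_1}\kappa\ \text{ if block $1$ is hostile},\qquad
1+\chi_j\ \text{ for hostile }j\ge2,\qquad
1+\chi_j\tau_{j+1}\ \text{ for friendly }j.
\]
Every partial product lies in $[0,K]$. In particular $\mu_a\le K\nu$.

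(a) The first active block $j\le R+1$ is friendly, so $y=(-1)^j$. Let
\[
G=\sum_{i=1}^{R+1}(-1)^iW^{R+1-i}g_i .
\]
Term $j$ has magnitude at least $W^{R+1-j}$. The later terms have total magnitude at most $(W-1)\sum_{i>j}W^{R+1-i}=W^{R+1-j}-1$. Hence $yG\ge1$. Expanding in monomials gives $G=\ip{w^*}x$. The coordinates of $x$ are orthonormal under $\nu$. This gives $|w^*|\le\sup|G|\le W^{R+1}$, and together with $\mu_a\le K\nu$ it gives the bound on $\E xx^\top$.

(b) Define $\mu^{(j)}$ by keeping the factors of hostile blocks $i\le j$ and of friendly blocks $i<j$, and dropping the others. This is the law obtained by leaving the dropped blocks uniform. It depends only on $a_1,\dots,a_j$.

Fix $y$ and restore the dropped factors one at a time, hostile blocks first. Restoring block $i$ changes the density by $\chi_i\omega$, where $i\ge j$ and $|\omega|\le K$. The function $\omega$ does not depend on $a_i$. Indeed, a friendly secret occurs only in its own factor. A dropped hostile secret also occurs in the factor of block $i-1$, but that block is friendly with $i-1\ge j$, so it has not yet been restored.

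As $a_i$ varies, the $\binom\ell m$ functions $\chi_i$ are orthonormal. Bessel's inequality gives
\[
\E_{a_i}\big(\E_\xi[\phi(\xi,y)\,\omega\chi_i]\big)^2\le K^2\theta^2\,\E_\xi\phi(\xi,y)^2 .
\]
Apply the triangle inequality to the at most $R$ changes and average over $y$. This proves \eqref{eq:hiding}.

(c) Fix $a_1,\dots,a_{R-1}$, and consider the event that blocks $1,\dots,R-1$ are inactive. Its probability under $\nu$ is $(\kappa/2)^{R-1}$. On this event, the density is at least $2^{R-1}(1-\chi_R)$ for the label that makes block $R$ friendly, and at least $2^{R-1}(1+\tau_R)$ for the other label.

Let $\bar\chi$ and $\bar\tau$ be the averages of $\chi_R$ and $\tau_R$ over $a_R$. A predictor that does not know $a_R$ has error at least
\[
\tfrac12\kappa^{R-1}\,\E_{\xi_R}\min(1-\bar\chi,\,1+\bar\tau).
\]
Since $\tau_R\le\chi_R$, the minimum is at least $1+\bar\tau-2|\bar\chi|$. Finally $\E(1+\bar\tau)=\kappa$, and $\E|\bar\chi|\le\theta$ by orthonormality.
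\end{proof}

\begin{lemma}
\label{lemma:sft}
On any $\mu_a$, run $T\ge2$ steps of SFT on a linear logistic classifier, from zero and with step size $1/K$. For an absolute constant $C_0$, the expected error is at most
\[
\frac{1+KW^{2R+2}\log^2T}{T}+\frac{d^2}N+C_0\sqrt{\frac dN}.
\]
\end{lemma}

\begin{proof}
The empirical second-moment matrix has expected squared Frobenius distance at most $d^2/N$ from $\E xx^\top$. Except with probability $d^2/N$, it is therefore at most $(K+1)I$. The empirical loss $\mathcal L$ is then convex and $K$-smooth. It decreases along the iterates, and for every $u$,
\[
\mathcal L(w_{t+1})\le\mathcal L(u)+\tfrac K2\big(|w_t-u|^2-|w_{t+1}-u|^2\big).
\]
Sum over $t$ with $u=w^*\log T$, for which $\mathcal L(u)\le1/T$. This bounds $\mathcal L(w_T)$ by the first term of the statement.

The probability of sampling the wrong label is at most the cross-entropy loss. As a function of $yx$, this probability is an average of indicators of affine halfspaces, a class of VC dimension $d+1$. For a class of VC dimension $v$, the expected uniform deviation of empirical means is $\mathcal O(\sqrt{v/N})$ \cite[Theorem~8.3.23]{vershynin}. This gives the last term.
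\end{proof}

\subsection{Minimal Depth}
\label{sec:minimal}

Our upper bounds use \emph{averaging transformers}. These have $q=k=0$, maps that do not depend on position, no prefix, and one suffix token that encodes $x$. Their \emph{population run} replaces each attention output by the mean of the value under the task distribution.

\begin{lemma}
\label{lemma:population}
The expected error of an averaging transformer of depth $L$ and scale $\Lambda$ exceeds the error of its population run by at most $\Lambda^{8L}/\sqrt N$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lemma:pass} with constant secrets, every surrogate equal to the task distribution, and $\delta=0$. The reference model differs from the population run only because the query attends to itself. This moves each summary by at most $2\Lambda/N$, and by \eqref{eq:update} it moves the logits by at most $\Lambda^{8L}/N$. A logit difference $\beta$ changes the error by at most $\beta/2$.
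\end{proof}

\subsubsection{Minimal Depth for Linear Classification}
\label{sec:lineardepth}

Let $\mathcal F_n$ be the set of distributions with $x$ in the unit ball of $\R^n$ and with $y\ip wx\ge1/n$ on the support, for some unit vector $w$.

\begin{theorem}
\label{thm:linear}
The following hold for all sufficiently large $n$.
\begin{enumerate}
\item[(a)] One transformer of depth $\mathcal O(\log^9n)$ and scale $\exp(\mathcal O(\log^6n))$ has expected error at most $4/n$ on every member of $\mathcal F_n$, in a single forward pass, for all $N\ge\exp(\log^{16}n)$.
\item[(b)] For every fixed $c\ge1$ there is $c'>0$ with the following property. Suppose that $PL\le c'\log n/\log\log n$, that $\Lambda,M\le\exp(\log^cn)$ and that $N\ge\exp(\log^{c+2}n)$. Then every $(P,L,\Lambda,M)$-technique has expected error at least $n^{-1/10}$ on some member of $\mathcal F_n$.
\end{enumerate}
\end{theorem}

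\begin{proof}[Proof of (a)]
Write $u=yx$. The model repeatedly finds a sum of squares that is small on the points $-u$, and labels the inputs on which it is large.

\emph{A separating polynomial.} Put $C=n^2$, $g=\lceil\log_2n\rceil$, $b=\lceil\log_9(16C)\rceil$ and $k=(g+1)b$. Let $\Psi(x)=((1,x)/\sqrt2)^{\otimes k}$, which has norm at most $1$. Define
\[
f(x)=\prod_{i=0}^g\Big(\frac{2^{-i}+\ip wx}2\Big)^b=\ip{\zeta}{\Psi(x)},\qquad|\zeta|\le1 .
\]
For $t\in[1/n,1]$, every ratio $|2^{-i}-t|/(2^{-i}+t)$ is at most $1$, and one of them is at most $1/3$. On the support of the task we therefore have
\begin{equation}
f(-u)^2\le\frac{f(u)^2}{16C},\qquad (2n)^{-2k}\le f(u)^2\le1 .
\label{eq:newman}
\end{equation}
The polynomial $f$ is used only in the analysis.

\emph{The layers.} Put $p=\lceil k\log_2(n+1)\rceil$ and $\lambda=(2n)^{-2k}/(17n^3)$. The dimension of $\Psi$ is at most $2^p$. Each position keeps an undecided mass $\omega$ and masses $\pi_+,\pi_-$ for the two labels. Initially $\omega=1$ and $\pi_\pm=0$. In the population run, each attention layer returns
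\[
A=\E\big[\omega\,\Psi(u)\Psi(u)^\top\big],\qquad B=\E\big[\omega\,\Psi(-u)\Psi(-u)^\top\big].
\]
The layers form $\lceil\log_2(1/\lambda)\rceil$ phases of $\lceil p\log_2(4/\lambda)\rceil$ layers each. In the first layer of a phase, every position stores $\bar B=B+\lambda I$. In every layer it forms
\[
X=I+\bar B^{-1/2}A\bar B^{-1/2},\qquad
Q=\frac{\bar B^{-1/2}X^{p-1}\bar B^{-1/2}}{\tr X^{p-1}},\qquad
\sigma(x)=\frac{\Psi(x)^\top Q\,\Psi(x)}C ,
\]
and updates
\[
\omega'=\frac\omega{1+\sigma(x)+\sigma(-x)},\qquad \pi_\pm'=\pi_\pm+\omega'\sigma(\pm x).
\]
The update preserves $\omega+\pi_++\pi_-=1$. It does not use the position's own label, so the query can perform it too. The final logits are $\log(\pi_\pm+\omega/2+1/n)$. Since $p$ and $\log(1/\lambda)$ are $\mathcal O(\log^3n)$, the depth is $L=\mathcal O(\log^9n)$.

\emph{Little mass receives the wrong label.} The wrong label receives $\omega'\sigma(-u)$ in each layer. As $\omega$ only decreases, the mean of this quantity is at most $\tr(Q\bar B)/C=1/C$. The total over all layers is at most $L/C\le1/n$.

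\emph{Little mass stays undecided.} Let $A',X'$ be the matrices after an update, formed with the same $\bar B$. Since $\omega'\sigma(u)\le1$, we have $\tr(QA')\le C$, and hence
\[
\tr(X^{p-1}X')\le(C+1)\tr X^{p-1}.
\]
Also $0\preceq X'\preceq X$. If $e$ is a unit eigenvector of $X'$ with eigenvalue $t$, Jensen's inequality gives $e^\top X^{p-1}e\ge(e^\top Xe)^{p-1}\ge t^{p-1}$. Therefore $\tr X'^p\le\tr(X^{p-1}X')$, an inequality also used in \cite{jlt}. By H\"older's inequality, $\tr X^{p-1}\le2(\tr X^p)^{1-1/p}$. Altogether,
\[
\tr X'^p\le4C\,(\tr X^p)^{1-1/p}.
\]
So within a phase $\tr X^p$ never increases, and it at least halves whenever it exceeds $(8C)^p$. It starts at no more than $(4/\lambda)^p$. At the end of the phase we therefore have $A\preceq8C\bar B$.

Apply this inequality to $\zeta$. By \eqref{eq:newman}, a phase takes the potential $Z=\E[\omega f(u)^2]$ to at most $Z/2+8C\lambda$. After the last phase $Z\le17C\lambda$, and \eqref{eq:newman} gives $\E\omega\le1/n$. The population run thus has error at most $3/n$.

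\emph{Scale.} Take as value vector one half of the pair of matrices being averaged. With $Y=I+A\bar B^{-1}$, we have $Q=\bar B^{-1}Y^{p-1}/\tr Y^{p-1}$. Consider the convex domain on which $A$ and $\bar B-\lambda I$ are positive semidefinite with trace at most $1$, $|x|,|y|\le1$, and all masses lie in $[0,1]$. There $\|\bar B^{-1}\|\le1/\lambda$, $\|Y\|\le2/\lambda$ and $\tr Y^{p-1}\ge1$. All maps are therefore Lipschitz with constant $(2^p/\lambda)^{\mathcal O(p)}=\exp(\mathcal O(\log^6n))$. Extend them to all states by first projecting onto this domain. Lemma~\ref{lemma:population} adds at most $1/n$ to the error.
\end{proof}

\begin{proof}[Proof of (b)]
Use the task of Section~\ref{sec:task} with $r=0$, $m=4\lceil\log^{c+2}n\rceil$, $\ell=2m$ and $R=PL+1$. Choose $c'$ so that $m^R\le n^{1/10}$.

The dimension $d$ is polylogarithmic in $n$, and $W^{R+1}\le m^{6R}\le n^{3/5}$. After dividing $x$ by $\sqrt d$ and padding with zeros, every $\mu_a$ lies in $\mathcal F_n$.

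Here $\kappa=2^{1-m}\binom m{m/2}\ge m^{-1/2}$ and $\theta\le2^{-m/2}$. So $\err_{PL}\ge n^{-1/20}/2-2^{-m/2}$. For large $n$ we have $KP\sqrt M\Lambda^{8L}\le\exp(\log^{c+1}n)$, while $RK\theta+N^{-1/2}\le\exp(-\Omega(\log^{c+2}n))$. Proposition~\ref{prop:lower} completes the proof.
\end{proof}

\subsubsection{Minimal Depth for Nonlinear Fine-Tuning}
\label{sec:nonlinear}

Theorem~\ref{thm:linear} uses far fewer layers than a step-by-step simulation of gradient descent would. For a nonlinear model, even one layer cannot always be saved.

\begin{theorem}
\label{thm:nonlinear}
Let $m$ be sufficiently large and $2\le T\le m$. There are a finite family of tasks and a model with logit $\varphi(\ip wx)$, $w\in\R^{Tm}$, with the following properties. On the range used, $\varphi$ is a fixed feed-forward block with $\mathcal O(m)$ ReLU units.
\begin{enumerate}
\item[(a)] Let $N\ge m^{11}$. On every task, $T$ steps of SFT on $w$ give error at most $e^{-m}$, with probability at least $1-2m^3e^{-m/800}$. The initialization and step size do not depend on the task.
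\item[(b)] If $PL\le T-1$, every $(P,L,\Lambda,M)$-technique has expected error, on a uniformly random task, at least
\[
\tfrac12-\tfrac1m-2P\sqrt M\,\Lambda^{8L}\big(2^{-m/2}+N^{-1/2}\big).
\]
\item[(c)] One transformer of depth $T$ and scale $m^{\mathcal O(1)}$ has expected error at most $e^{-m}+m^{\mathcal O(T)}/\sqrt N$ on every task.
\end{enumerate}
\end{theorem}

For example, take $T\le\sqrt m$, one forward pass and $N\to\infty$. Then $T$ layers of polynomial scale solve the task, while $T-1$ layers stay near chance even at scale $2^{\sqrt m/20}$.

\begin{proof}
\emph{The tasks.} The secrets $a_1,\dots,a_T\in\{0,1\}^m$ are uniform. The input $x$ has $T$ blocks of length $m$, and the label is $y=(-1)^{\ip ax}$. A \emph{random block} has independent entries equal to $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$.

Each example has a type $J$. Types $1,\dots,T$ each have probability $1/(Tm)$, and type $T+1$ has probability $1-1/m$. If $J\ge2$, block $J-1$ is a random block. If $J\le T$, block $J$ is a uniformly chosen standard basis vector. All other blocks are zero.

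(b) Let $\nu$ replace every label by a fair coin, so $K=2$. Let $\mu^{(j)}$ do this only for types $J>j$. It depends only on $a_1,\dots,a_j$. With $\phi_0(x)=(\phi(x,1)-\phi(x,-1))/2$,
\[
\mu_a\phi-\mu^{(j)}\phi=\E\big[\phi_0(x)(-1)^{\ip ax}\mathbf 1\{J>j\}\big].
\]
Square this using an independent copy $(J',x')$, and average over $a_j,\dots,a_T$. Only pairs with $x\equiv x'\pmod2$ on blocks $j,\dots,T$ contribute. Given $x$ and $J'>j$, this event has probability at most $2^{-m}$, because a random block is uniform modulo $2$. The inequality $2|\phi_0(x)\phi_0(x')|\le\phi_0(x)^2+\phi_0(x')^2$ now gives \eqref{eq:hiding} with $\delta=2^{-m/2}$.

Without $a_T$, the label of a nonzero input of type $T+1$ is a fair coin. So $\err_{PL}\ge\err_{T-1}\ge\frac12(1-\frac1m)(1-2^{-m})\ge\frac12-\frac1m$. Apply Proposition~\ref{prop:lower}.

(a) Put $\rho=1/(Tm^2)$ and $\alpha=\rho/(20Tm)$. For each integer $i$ and $|t|\le1/8$, set
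\[
\varphi(i+t)=(-1)^im,\qquad \varphi(i+\tfrac12+t)=-(-1)^i\alpha t,
\]
and interpolate linearly. Let $\bar w_j$ agree with $a$ on the first $j$ blocks and equal $1/2$ elsewhere. Start from $w_0=\bar w_0$, with step size $1/(\alpha\rho)$. For $0\le j<T$, define
\[
G_j(x,y)=-y\sin\big(\pi\ip{\bar w_j}x\big)\,x .
\]
We compute the mean of $G_j$ type by type.
\begin{itemize}
\item If $J\le j$, the inner product is an integer and $G_j=0$.
\item If $J=j+1$ and the basis vector has index $i$, then $G_j=-(-1)^{a_{j+1,i}}x$. Each index has probability $\rho$, and random blocks have mean zero. The contribution is $2\rho(\bar w_{j+1}-\bar w_j)$.
\item If $J\ge j+2$, fix a coordinate of $G_j$. Flip the sign of the first nonzero entry of the random block, skipping the fixed coordinate. This preserves the distribution, the label and that coordinate of $x$, and it negates the sine. Such an entry exists except with probability $2^{1-m}$, which therefore bounds the contribution.
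\end{itemize}
By Hoeffding's inequality and a union bound, with the stated probability every coordinate of every $G_j$ has empirical mean within $\alpha$ of its mean.

On this event we claim that $\|w_j-\bar w_j\|_\infty\le j\alpha/\rho$ for $j\le T$. Suppose this holds for $j$. Since $\|x\|_1\le2m$, the value $\ip{w_j}x$ is within $1/10$ of $\ip{\bar w_j}x$, which is a multiple of $1/2$. For $j<T$, the negative gradient $y\varphi'x/(1+e^{y\varphi})$ of one example thus equals $\frac\alpha2G_j$, up to $\alpha^2/32$ in each coordinate. The step increases the distance by at most
\[
\frac{\alpha+2^{1-m}}{2\rho}+\frac\alpha{32\rho}\le\frac\alpha\rho ,
\]
where we used $\alpha\ge1/(20m^5)$ and that $m$ is large. This proves the claim. Finally $\ip{w_T}x$ is within $1/10$ of $\ip ax$, so the logit is exactly $my$.

(c) The argument for (a) uses $\varphi$ only within $1/8$ of multiples of $1/2$. So we may instead interpolate so that $\varphi'$ is $m^{\mathcal O(1)}$-Lipschitz. Let each position store its example and a copy of $w$. Let its value be its own gradient, divided by a polynomial bound, and let each layer perform one update. The maps are $m^{\mathcal O(1)}$-Lipschitz on a box containing all examples and iterates, and they extend by projection. The population run is gradient descent with exact means, so it has error at most $e^{-m}$ by the proof of (a). Apply Lemma~\ref{lemma:population}.
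\end{proof}

\subsection{Generalization and Conclusion}

Chains also constrain algorithms that are not transformers. A statistical query with tolerance $\tau$ submits a function $\phi$ with $|\phi|\le1$ and receives any value within $\tau$ of $\mu_a\phi$. Queries in the same round cannot depend on one another's answers.

\begin{corollary}
\label{cor:sq}
On a $(\delta,K)$-chain, an algorithm that makes $Q$ statistical queries of tolerance $\tau$ in $L\le R$ rounds, and then outputs a classifier, has expected error at least $\err_L-Q\delta^2/\tau^2$ for some valid oracle.
\end{corollary}

\begin{proof}
Consider the run in which round $j$ is answered with $\mu^{(j)}\phi$. The queries of round $j$ depend only on $a_1,\dots,a_{j-1}$, and the output depends only on $a_1,\dots,a_L$. By \eqref{eq:hiding} and Markov's inequality, each answer is invalid with probability at most $\delta^2/\tau^2$. Let the oracle give these answers whenever they are valid.
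\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the task of Section~\ref{sec:task} with $R=PL+1$ and $r=\lceil\sqrt{m\log(4R/\eta)}\rceil$. The degree $\Delta=4r+2$ grows only like $\sqrt m$. We can therefore fix a multiple $m$ of $4$ with $4r\le m$ and $m/(2\Delta)>10cL$. Now let $\ell\to\infty$. The quantities $\kappa$, $K$ and $W$ stay constant.

For (i), choose $T$ so that the first term in Lemma~\ref{lemma:sft} is at most $\eta/2$. The other two terms tend to zero, uniformly over $N\ge d^{20cL}$.

For (ii), Hoeffding's inequality gives $1-\kappa\le4e^{-8r^2/m}\le\eta/R$. By Lemma~\ref{lemma:task}(c),
\[
\err_{PL}\ge\tfrac12-\tfrac\eta2-\theta .
\]
Since $\theta=\mathcal O(\ell^{-m/2})$ and $d=\mathcal O(\ell^\Delta)$, the chain has $\delta=RK\theta\le d^{-10cL}$ for large $\ell$. The term subtracted in Proposition~\ref{prop:lower} is then at most $2KP\,d^{9cL}d^{-10cL}$, which tends to zero.

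Finally, the expected total variation distance between two predictors is at least the difference of their errors. This gives \eqref{eq:tv}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Theoretical Foundations}
Turing completeness concerns what can be computed from information that has been read. Our controller has unlimited computation and still fails, because the missing information never reaches it. The relevant resource is the number of rounds of interaction with the dataset. Fine-tuning gets one round per step, and a prompted model gets one per layer and pass.

The tasks of Theorem~\ref{thm:main} have normalized margin $\Omega(1/\sqrt d)$. Corollary~\ref{cor:sq} therefore shows that no fixed number of rounds of statistical queries learns such halfspaces to constant advantage, given polynomially many queries of inverse-polynomial tolerance. For a single round, the exponential bound of \cite{dagan} is quantitatively stronger.

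\subsection{Practical Implications}
The bounds distinguish two uses of inference-time computation. Generating more tokens after a fixed prompt enters Proposition~\ref{prop:lower} only through the factor $\sqrt M$ in a small term. Writing conclusions into the prefix and encoding the data again raises the number of rounds by $L$. This suggests that, when many-shot accuracy levels off below fine-tuning, re-reading the data may help where longer reasoning does not. We have not tested this on trained models.

\subsection{Relaxing Theoretical Assumptions}
The lower bounds apply once $N$ exceeds a polynomial in $\Lambda^L$ and $M$. For a fixed model and generation budget, this includes the limit $N\to\infty$ considered in \cite{sharma}. Some relation between $N$ and $\Lambda$ is necessary. If $\Lambda$ is a large power of $N$, nearly orthogonal position keys let the suffix read any chosen example. The controller can then copy out the data and fine-tune by itself. Assumption~\ref{assump:data} is needed for the same reason.

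\subsection{Limitations}
\begin{itemize}
\item \textbf{Reading single examples}: The lower bounds do not cover short prompts, sliding windows, external retrieval, or attention that sharpens as $N$ grows.
\item \textbf{Interface}: Each example is one token, produced by an arbitrary encoder. Outputs are sampled at a temperature that is absorbed into $\Lambda$. Exact logits and exact greedy decoding are not covered.
\item \textbf{Constructed tasks}: The tasks are worst cases and the constants are large. The model in Theorem~\ref{thm:nonlinear} is also designed for its task.
\item \textbf{Upper bounds}: These use general Lipschitz feed-forward maps, and Theorem~\ref{thm:linear}(a) uses quasi-polynomial width.
\end{itemize}

\subsection{Future Directions}
The exponent of $\log n$ in Theorem~\ref{thm:linear} lies between $1$ and $9$. We do not know whether polylogarithmic depth is achievable at polynomial scale. It would also be useful to measure how many rounds natural fine-tuning tasks need.

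\section{Conclusion}
A long prompt does not in general reproduce fine-tuning. At any fixed depth and polynomial scale, ICL can stay near chance on linear classification tasks that fine-tuning solves, even with a polynomially long chain of thought. Polylogarithmic depth closes the gap for linear classifiers at quasi-polynomial scale, while nonlinear fine-tuning can require a full layer for every gradient step.

\end{document}
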